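# SPARSE APPROXIMATION OF HARDY SIGNALS BY ONE MONO-COMPONENT AND LIMITS OF THE TIME-FREQUENCY DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mono-component is a signal in $H^2(\mathbb D)$ with positive instantaneous frequency. Qian, Li and Mai represent a signal by few Szegő kernels and split it into mono-components to obtain a time-frequency distribution. We show that a single mono-component approximates any signal arbitrarily well, and we determine the cost for signals $f$ with nonvanishing $C^1$ boundary values. Let $\Lambda(f)$ be the $L^{2/3}$ quasi-norm of the amplitude times the negative part of the frequency, and suppose $\Lambda(f)>0$. The least error of a mono-component with average frequency at most $n$ is asymptotic to $\pi\sqrt{2/3}\,\Lambda(f)/n$. The least error of a mono-component made of $n$ Szegő kernels is eventually within absolute constant factors of $\Lambda(f)\log n/n$. Finally, for any signal, the weak limits of the time-frequency distributions of approximating mono-components are exactly the positive measures on non-negative frequencies with the correct time marginal.

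*Keywords*: Hardy space; mono-component; Szegő kernel; rational approximation; time-frequency distribution.

AMS Subject Classification: 41A20, 41A29, 30H10, 94A12

## 1. Introduction

A signal $\rho(t)e^{i\theta(t)}$ has a meaningful instantaneous frequency when it is analytic and $\theta'$ is positive. Such signals are called mono-components [7]. Most analytic signals are not of this kind, so one approximates them by sums of mono-components. The usual building blocks come from the dictionary
$$\mathscr D=\Big\{d_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az}:\ a\in\mathbb D\Big\}\tag{1.1}$$
of normalized Szegő kernels. Two counts then measure sparsity: the number of atoms and the number of mono-components.

Adaptive Fourier decomposition [11] selects the atoms greedily. Qian, Li and Mai [10] select them by basis pursuit from random measurements. In both methods the atoms are orthogonalized, and the number of components grows with the number of atoms. In Sec. 5 of [10], each component contributes one curve to the Transient Time Frequency Distribution (TTFD).

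Fewer components are possible. Every signal can be approximated by a constant plus two starlike mono-components; see [9] and the survey [8]. A smooth nonvanishing signal also becomes a mono-component after multiplication by a high carrier frequency, a device studied in [2], but the product is no longer close to the signal. We know of no earlier estimate for approximation by one mono-component.

This paper determines how far the two counts can be lowered together. One mono-component always suffices. Let $f$ have nonvanishing $C^1$ boundary values and a frequency that is negative somewhere. Then the best error of a mono-component made of $n$ atoms has exact order
$$\frac{\log n}{n},\tag{1.2}$$
and we find its dependence on $f$ up to absolute constants. The lower bound holds for every choice of atoms, hence for every grid, measurement matrix and recovery algorithm. It holds even when $f$ is itself one atom $d_a$ with $a\ne0$, and it applies to the test signal of [10]. If we limit the average frequency instead of the number of atoms, the logarithm disappears and we obtain the exact constant. We also show that the TTFD of an approximating mono-component can be prescribed freely in the limit, apart from its time marginal.

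Several ideas have earlier sources. The exponent $2/3$ arises as in the quantization formula of Panter and Dite [6]. Geometric clustering of poles goes back to Newman [5]. The closest relative of Lemma 2.3 is the inequality of Bondarenko and Viazovska [1], which bounds the derivative of a bounded monotone rational function exponentially in its degree. We need a local version that allows real poles, and we prove it directly. Non-uniqueness of the frequency in real representations $a(t)\sin\theta(t)$ is discussed in [12]. Here each signal has a unique analytic frequency, and the issue is its stability.

Section 2 fixes notation and proves three lemmas. Section 3 contains the two error estimates. Section 4 treats the test signal of [10], and Sec. 5 treats the TTFD.

## 2. Preliminaries and Notations

We identify $f\in H^2(\mathbb D)$ with its boundary function on the unit circle $\mathbb T$. The norm of $L^2(dt/2\pi)$ is $\|\cdot\|$, and $|E|$ is Lebesgue measure. Let $\mathcal S$ be the class of $f\in H^2(\mathbb D)$ for which $f(e^{it})$ is continuously differentiable and never zero. The instantaneous frequency and the average frequency of $f\in\mathcal S$ are
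$$\omega_f(t)=\frac{d}{dt}\arg f(e^{it}),\qquad W(f)=\frac1{2\pi}\int_0^{2\pi}\omega_f\,dt.\tag{2.1}$$
Thus $W(f)$ is the number of zeros in $\mathbb D$, and $\omega_{fg}=\omega_f+\omega_g$. A finite Blaschke product with zeros $a_j$ has frequency $\sum_jP_{a_j}$, where $P_a=|d_a|^2$ is the Poisson kernel.

The class of mono-components is $\mathcal M=\{m\in\mathcal S:\omega_m>0\}$. We allow a constant term; see Remark 3.2. Define
$$\begin{aligned}e_n(f)&=\inf\{\|f-m\|:\ m\in\mathcal M,\ W(m)\le n\},\\ E_n(f)&=\inf\{\|f-m\|:\ m\in\mathcal M\text{ is a combination of at most $n$ atoms of }\mathscr D\}.\end{aligned}\tag{2.2}$$
For $f\in\mathcal S$ put $\omega_f^-=\max(-\omega_f,0)$ and
$$\Lambda(f)=\Big(\frac1{2\pi}\int_0^{2\pi}\big(|f|\,\omega_f^-\big)^{2/3}dt\Big)^{3/2}.\tag{2.3}$$

A *negative family* for $f$ is a finite set of disjoint closed arcs $J_i$, with numbers $A_i,v_i>0$, such that $|f|>A_i$ and $\omega_f<-v_i$ on $J_i$. Its size is
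$$S=\frac1{2\pi}\sum_i(A_iv_i)^{2/3}|J_i|.\tag{2.4}$$
These are lower Riemann sums, so their supremum is $\Lambda(f)^{2/3}$ when $\Lambda(f)>0$.

We shall use the following modulation. Let $\Phi$ be a finite Blaschke product, $V$ a polynomial, and $\chi$ a real trigonometric polynomial, with $\Phi(0)=V(0)=0$. Set
$$Y_K=1+K^{-1}\chi\,V(\Phi^K).\tag{2.5}$$
For large $K$, the zero of $V(\Phi^K)$ at the origin cancels the pole of $\chi$. Then $Y_K$ is a rational function of degree $O(K)$, holomorphic on $\overline{\mathbb D}$, and $Y_K=1+O(1/K)$ there. Differentiation gives, uniformly on $\mathbb T$,
$$\omega_{Y_K}=\chi\,\omega_\Phi\operatorname{Re}\big(wV'(w)\big)\big|_{w=\Phi^K}+O(1/K).\tag{2.6}$$

**Lemma 2.1.** *A rational mono-component of degree $d$ is a $C^1(\mathbb T)$ limit of mono-components that are combinations of $d+1$ atoms.*

**Proof.** Write it as $p(z)/\prod_{j=0}^d(1-\bar a_jz)$ with $\deg p\le d$ and $a_j\in\mathbb D$, some of the $a_j$ being zero. Perturb the $a_j$ to make them distinct. By partial fractions, the new function is a combination of the $d_{a_j}$. The conditions $m\neq0$ and $\omega_m>0$ are open in $C^1(\mathbb T)$. $\square$

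The next lemma gives a multiplier close to $1$ whose frequency is bounded below.

**Lemma 2.2.** *For $0<\alpha<1/2$ there is a rational function $U_\alpha\in\mathcal M$ of degree at most $36\log(1/\alpha)+2$ such that $W(U_\alpha)=1$, $\|U_\alpha-1\|\le7\alpha$, and*
$$\omega_{U_\alpha}\ge\frac\alpha2+\frac{\alpha}{40}\,y^{-1/3}P_{(1-y)/(1+y)}\qquad\text{for every }y\in[\alpha^3,1/2].\tag{2.7}$$

**Proof.** Put $\delta=\alpha^3$, $p=\lceil36\log(1/\alpha)\rceil$ and $\lambda(\sigma)=\min(1,\alpha\sigma^{-1/3})$. Let $b_j=\delta^{1-j/p}$ for $0\le j\le p$, so that $\log(b_j/b_{j-1})\le1/12$. Set $a_0=0$, and define $a_j\in[b_{j-1},b_j]$ for $j\geq1$ by
$$b_j-a_j=\int_{b_{j-1}}^{b_j}\lambda(\sigma)\,d\sigma .$$
Let $E=\bigcup_{j=0}^p[a_j,b_j]$ and $\Delta(\sigma)=\int_0^\sigma(\mathbf 1_E-\lambda)$. Then $\Delta$ vanishes on $[0,\delta]$ and at each $b_j$. Since $\sigma\lambda(\sigma)$ increases,
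$$-\tfrac1{12}\sigma\lambda(\sigma)\le\Delta(\sigma)\le0\qquad(\delta\le\sigma\le1).\tag{2.8}$$

With $s=(1-z)/(1+z)$, define
$$U^0=\prod_{j=0}^p\frac{s+a_j}{s+b_j}=\exp\Big(-\int_E\frac{d\sigma}{s+\sigma}\Big),\qquad U_\alpha=\frac{s-\alpha^4}{s}\,U^0.$$
The function $U_\alpha$ has degree at most $p+1$. It has no poles in $\overline{\mathbb D}$, no zeros on $\mathbb T$, and exactly one zero in $\mathbb D$.

On $\mathbb T$ we have $s=-ix$ with $x=\tan(t/2)$. The exponent in $U^0$ has nonpositive real part, and $\|(s+\sigma)^{-1}\|\le\sigma^{-1/2}$. Minkowski's inequality and $\Delta\le0$ give
$$\|U^0-1\|\le\int_E\sigma^{-1/2}d\sigma\le\int_0^1\lambda(\sigma)\sigma^{-1/2}d\sigma\le6\alpha .$$
Also $|U_\alpha-U^0|\le\alpha^4/\delta=\alpha$. This proves the norm estimate.

Fix $x\ne0$ and put $\Pi(\sigma)=\sigma/(\sigma^2+x^2)$. The factor $(s-\alpha^4)/s$ has increasing argument. Hence, integrating by parts,
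$$\frac{d}{dx}\arg U_\alpha\ge\int_E\Pi'\,d\sigma=\alpha\Pi(1)+\frac13\int_\delta^1\lambda\Pi\,\frac{d\sigma}\sigma-\int_\delta^1\Delta\,\Pi''\,d\sigma .$$
With $u=\sigma^2/(\sigma^2+x^2)$ one has $\sigma^2\Pi''/\Pi=2u(4u-3)$, so $|\Pi''|\le2\Pi/\sigma^2$. By (2.8), the last integral is at most $\frac16\int_\delta^1\lambda\Pi\,d\sigma/\sigma$ in modulus. Multiplying by $dx/dt=(1+x^2)/2$ gives
$$\omega_{U_\alpha}\ge\frac\alpha2+\frac\alpha{12}(1+x^2)\int_\delta^1\sigma^{-4/3}\Pi(\sigma)\,d\sigma .$$
Restrict the integral to $[y,2y]$, where $\Pi(\sigma)\ge\Pi(y)/2$. Since $(1+x^2)\Pi(y)=P_{(1-y)/(1+y)}$ and $3(1-2^{-1/3})/24>1/40$, we obtain (2.7). It extends to $t=0$ and $t=\pi$ by continuity. $\square$

The last lemma explains why the logarithmic degree in Lemma 2.2 is needed. We use the weak type inequality for the Hilbert transform [4]: for every finite real measure $\mu$ on $\mathbb R$ and every $\lambda>0$,
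$$\Big|\Big\{x:\Big|\,\mathrm{p.v.}\!\int\frac{d\mu(y)}{x-y}\Big|>\lambda\Big\}\Big|\le\frac{C|\mu|(\mathbb R)}{\lambda}.\tag{2.9}$$

**Lemma 2.3.** *Let $H$ be meromorphic in $\mathbb C$ and real on $\mathbb R$. List its zeros and poles $\zeta$ with multiplicity, and put $\kappa_\zeta=1$ at zeros and $\kappa_\zeta=-1$ at poles. Assume that*
$$\nu:=\sum_\zeta\min(1,|\zeta|^{-2})<\infty,\qquad (H'/H)'(z)=-\sum_\zeta\frac{\kappa_\zeta}{(z-\zeta)^2}.\tag{2.10}$$
*Let $0<\alpha<1/8$, and suppose that on $[-1,1]$:*

(a) *$H'\ge0$ away from the poles;*

(b) *outside a set of measure at most $1/100$, $H\ge1$ on $[-1,0]$ and $H\le-1$ on $[0,1]$;*

(c) *outside a set of measure at most $\alpha^2$, $|H|\le1/\alpha$.*

*Then $\nu\ge c_0\log(1/(8\alpha))$, where $c_0>0$ is an absolute constant.*

**Proof.** All constants in this proof are absolute.

*Step 1: choice of a center.* Let $x_*$ maximize $X(x)=\int_0^x\operatorname{sgn}H$ on $[-1,1]$. By (b), $X(x)\le-|x|+1/50$, so $|x_*|\le1/50$. Move the origin to $x_*$. This changes $\nu$ by at most a factor $2$.

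Let $0<r\le1/2$. By maximality, $H>0$ on at least half of $[-r,0]$, and $H<0$ on at least half of $[0,r]$. By (a), each of the intervals
$$I_-(r)=[-r,-r/4],\qquad I_+(r)=[r/4,r]$$
therefore contains a set of measure at least $r/4$ on which
$$xH(x)<0\quad\text{and}\quad xH'(x)/H(x)\le0.\tag{2.11}$$

*Step 2: counting at one scale.* Put
$$k(r)=\sum_{|\zeta|\le r}\kappa_\zeta,\qquad \nu(r)=\sum_\zeta\min\Big(\frac{|\zeta|}r,\frac{r^2}{|\zeta|^2}\Big).$$
We claim that
$$k(r)\le-1+C\nu(r).\tag{2.12}$$
Write $H(z)=G(z)\prod_{|\zeta|\le2r}(z-\zeta)^{\kappa_\zeta}$, and let $b=G'(0)/G(0)$, a real number. By (2.10), $|(G'/G)'|\le4\nu(r)/r^2$ for $|z|\le r$. Thus, for $x\in[-r,r]$,
$$\frac{xG'(x)}{G(x)}=bx+O(\nu(r)),\qquad\log\Big|\frac{G(x)}{G(0)}\Big|=bx+O(\nu(r)).\tag{2.13}$$

For $|\zeta|<r/8$ and $x\in I_\pm(r)$, we have $x/(x-\zeta)=1+O(|\zeta|/r)$. There are at most $8\nu(r)$ points with $r/8\le|\zeta|\le2r$. Their sum $\sum\kappa_\zeta/(x-\zeta)$ is real. It has the form in (2.9), with $\mu$ a signed sum of point masses and Poisson probability measures, one for each $\zeta$. Hence it is $O(\nu(r)/r)$ outside a set of measure at most $r/5$.

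Each of $I_\pm(r)$ consequently contains a point where (2.11) holds and
$$xH'(x)/H(x)=k(r)+bx+O(\nu(r)).$$
Choosing the side on which $bx\ge0$ gives $k(r)\le C_1\nu(r)$.

This proves (2.12) unless $\nu(r)<\min(1/8,1/C_1)$. In that case $k(r)<1$, and there are no zeros or poles with $r/8\le|\zeta|\le2r$. Then (2.11) gives $H(-r)>0>H(r)$, so the number of real zeros and poles in $(-r,r)$ is odd. The nonreal ones occur in conjugate pairs. Thus $k(r)$ is odd, and $k(r)\le-1$. This proves the claim.

*Step 3: summing over scales.* Let $L(r)$ be the mean of $\log|H|$ on $|z|=r$. Put $r_0=4\alpha^2$ and $r_1=1/2$. Termwise integration gives $\int_0^1\nu(r)\,dr/r\le3\nu/2$. By Jensen's formula and (2.12),
$$L(r_1)-L(r_0)=\int_{r_0}^{r_1}k(r)\frac{dr}r\le-\log\frac1{8\alpha^2}+C\nu.\tag{2.14}$$
On the other hand, (2.13) gives
$$\log|H(x)|-L(r)-bx=\sum_{|\zeta|\le2r}\kappa_\zeta\log\frac{|x-\zeta|}{\max(r,|\zeta|)}+O(\nu(r)).$$
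Each logarithm in the sum has bounded mean modulus on $I_\pm(r)$. So the left side has mean modulus at most $C\nu$ on each of these intervals.

By (b), $|H|\ge1$ on at least half of each of $I_\pm(r_1)$. Using the side where $bx\le0$, we get $L(r_1)\ge-C\nu$. By (c), $|H|\le1/\alpha$ on at least half of each of $I_\pm(r_0)$. Using the side where $bx\ge0$, we get $L(r_0)\le\log(1/\alpha)+C\nu$. Substitution in (2.14) proves the lemma. $\square$

## 3. Asymptotic Errors

**Theorem 3.1.** *For every $f\in\mathcal S$,*
$$\lim_{n\to\infty}n\,e_n(f)=\pi\sqrt{\frac23}\;\Lambda(f).\tag{3.1}$$

**Proof.** *Upper bound.* Fix $\varepsilon>0$. We first choose a finite Blaschke product $\Phi$ of some degree $D$, with $\Phi(0)=0$, and a trigonometric polynomial $\chi>0$ such that
$$\chi\,\omega_\Phi>\omega_f^-,\qquad D\|f\chi\|\le\Lambda(f)+\varepsilon.\tag{3.2}$$
To do so, let $G=|f|\omega_f^-+\eta$ with $\eta>0$, and let $\varrho$ be the multiple of $G^{2/3}$ with mean $1$. Then $\|G/\varrho\|$ is the $L^{2/3}$ quasi-norm of $G$, which tends to $\Lambda(f)$ as $\eta\to0$.

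The function $\varrho$ is a uniform limit of its Poisson integrals. It is therefore a uniform limit of convex combinations of Poisson kernels with rational weights, and we may include $P_0$ with a small positive weight. So we can choose $\Phi$ with $\omega_\Phi/D$ uniformly close to $\varrho$. Taking $\chi$ uniformly close to $G/(|f|\omega_\Phi)$ gives (3.2).

Next fix $y\in(0,1/2]$ so small that
$$\frac{\varepsilon}{40D}\,y^{-1/3}\ge2\max\chi,\tag{3.3}$$
and put $r=(1-y)/(1+y)$. The function $V_0(w)=2\log(1-rw)$ satisfies $\operatorname{Re}(wV_0')=1-P_r$ on $\mathbb T$. A sufficiently long Taylor polynomial $V$ of $V_0$ therefore satisfies
$$V(0)=0,\qquad\operatorname{Re}(wV')\ge1-2P_r,\qquad\|V\|^2\le4\sum_{j\ge1}j^{-2}=\frac{2\pi^2}3.\tag{3.4}$$

Let $g_K$ be the de la Vallée Poussin mean of $f$ of degree at most $K$. Since $f\in C^1(\mathbb T)$, we have $g_K\to f$ in $C^1(\mathbb T)$ and $\|g_K-f\|=o(1/K)$. With $\alpha=\varepsilon/(KD)$ and $Y_K$ as in (2.5), set
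$$m_K=g_K\cdot U_\alpha(\Phi^K)\cdot Y_K.\tag{3.5}$$
For large $K$ we have $y\ge\alpha^3$. By (2.6), (2.7) and (3.4),
$$\omega_{m_K}\ge\omega_f+\chi\omega_\Phi+\omega_\Phi\,P_r(\Phi^K)\Big(\frac{\varepsilon y^{-1/3}}{40D}-2\chi\Big)-o(1).$$
By (3.2) and (3.3), $m_K\in\mathcal M$ for large $K$. Moreover,
$$W(m_K)=W(f)+KD,\qquad\deg m_K\le(36+o(1))KD\log K.\tag{3.6}$$

To estimate the error, write
$$m_K-g_K=g_KY_K\big(U_\alpha(\Phi^K)-1\big)+K^{-1}g_K\chi V(\Phi^K).$$
The inner function $\Phi^K$ vanishes at $0$, so it preserves Lebesgue measure on $\mathbb T$. Hence $\|U_\alpha(\Phi^K)-1\|\le7\alpha$. For each integer $j\ne0$, the functions $\Phi^{jK}$ tend weakly to zero in $L^2$. Expanding $|V|^2$ then shows that $\|f\chi V(\Phi^K)\|\to\|f\chi\|\,\|V\|$. Therefore
$$\limsup_{K\to\infty}KD\,\|m_K-f\|\le\pi\sqrt{2/3}\,(\Lambda(f)+\varepsilon)+7\varepsilon\|f\|_\infty.\tag{3.7}$$
Take $K=\lfloor(n-W(f))/D\rfloor$, and then let $\varepsilon\to0$.

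*Lower bound.* We may assume $\Lambda(f)>0$. By the upper bound, it suffices to consider $m_n\in\mathcal M$ with $W(m_n)\le n$ and $\|m_n-f\|=O(1/n)$.

We first show that asymptotically at most half of the squared error lies in the direction of the phase. Fix $\eta>0$. Choose $L$ and a trigonometric polynomial $T$ of degree at most $2L$ with $|T-\bar f^2/|f|^2|\le\eta$. Let $f_n$ be $f$ plus the Taylor polynomial of degree $L$ of $m_n-f$. Put $q_n=m_n-f_n$ and $u_n=f_n/|f_n|$. Then
$$f_n\to f\ \text{ in }C^1(\mathbb T),\qquad\|q_n\|\le\|m_n-f\|,\qquad q_n\in z^{L+1}H^2 .$$
In particular, $\int q_n^2T\,dt=0$. For large $n$ it follows that
$$\|\operatorname{Im}(q_n\bar u_n)\|^2=\frac12\|q_n\|^2-\frac1{4\pi}\operatorname{Re}\int_0^{2\pi}q_n^2\bar u_n^2\,dt\le\frac{1+2\eta}2\|m_n-f\|^2.\tag{3.8}$$

Fix a negative family of size $S$. On $J_i$, let $\vartheta$ be a continuous argument of $m_n/f_n$. For large $n$ we have $\vartheta'\ge v_i$. Discard the set where $|q_n|>n^{-1/4}$, which has measure $o(1)$. On the rest of $J_i$, the phase $\vartheta$ is within $o(1)$ of $2\pi\mathbb Z$ and $|m_n|=|f|+o(1)$. So for large $n$,
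$$|\operatorname{Im}(q_n\bar u_n)|=|m_n||\sin\vartheta|\ge A_i\operatorname{dist}(\vartheta,2\pi\mathbb Z).$$

Split what remains of each $J_i$ into pieces according to the multiple $2\pi j$ nearest to $\vartheta$. The total increase of $\vartheta$ on the arcs is at most $2\pi n+O(1)$, so there are at most $n+O(1)$ pieces in all. Since $\vartheta'\ge v_i$, a piece of measure $\ell$ contributes at least $(A_iv_i)^2\ell^3/12$ to $\int|\operatorname{Im}(q_n\bar u_n)|^2dt$. Hölder's inequality gives
$$2\pi\|\operatorname{Im}(q_n\bar u_n)\|^2\ge\frac{(2\pi S-o(1))^3}{12\,(n+O(1))^2}.$$
Together with (3.8), this yields
$$\liminf_{n\to\infty}n^2\|m_n-f\|^2\ge\frac{2\pi^2S^3}{3(1+2\eta)}.$$
Let $\eta\to0$ and $S\to\Lambda(f)^{2/3}$. $\square$

**Remark 3.1.** Polynomials without zeros on $\mathbb T$ are dense in $H^2(\mathbb D)$. Hence (3.7) and Lemma 2.1 show that $E_n(f)\to0$ for every $f\in H^2(\mathbb D)$.

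The construction has a simple interpretation. Where the phase of $f$ moves backward, the phase of $m_K$ stays nearly constant and then quickly advances by almost a full turn. Each turn costs one unit of average frequency. The next theorem shows that, at the optimal order of accuracy, the cost in atoms is larger by a factor of order $\log n$.

**Theorem 3.2.** *There is an absolute constant $c>0$ such that, for every $f\in\mathcal S$,*
$$c\,\Lambda(f)\le\liminf_{n\to\infty}\frac{n\,E_n(f)}{\log n}\le\limsup_{n\to\infty}\frac{n\,E_n(f)}{\log n}\le95\,\Lambda(f).\tag{3.9}$$
*In particular, $E_n(f)=o(\log n/n)$ if and only if $\omega_f\ge0$ everywhere.*

**Proof.** *Upper bound.* In (3.5), take the largest $K$ with $37KD\log K\le n$. By (3.6), $\deg m_K+1\le n$ for large $n$, and $KD\sim n/(37\log n)$. Apply Lemma 2.1 and (3.7), and let $\varepsilon\to0$. Finally, $37\pi\sqrt{2/3}<95$.

*Lower bound.* Assume $\Lambda(f)>0$, and fix a negative family of size $S>0$. Let $m\in\mathcal M$ be any combination of at most $n$ atoms. Set
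$$K_i=\big\lfloor\lambda(A_iv_i)^{2/3}\,n/\log n\big\rfloor,\tag{3.10}$$
where $\lambda>0$ will be chosen independently of $n$. All estimates below are uniform in $m$.

*Step 1: one auxiliary function for the whole circle.* Choose smooth cutoffs $\psi_i$ with disjoint supports and $\psi_i=1$ on $J_i$. Put
$$\tilde f=f\exp\Big(i\sum_j\psi_j(t)\frac{v_j}{2K_j}\sin K_jt\Big).$$
The derivatives $\tilde f'$ are bounded uniformly in $n$. Their moduli of continuity at $1/n$ tend to zero, because $K_j=o(n)$. Convolution with a Jackson kernel [3, Chap. 7] gives a trigonometric polynomial $R$ of degree at most $n$ with
$$\|R-\tilde f\|_\infty=O(1/n),\qquad\|R'-\tilde f'\|_\infty=o(1).$$
For large $n$ we therefore have, on $J_i$,
$$\frac d{dt}\arg R\le-\frac{v_i}2+o(1)<0,\qquad\arg\frac fR=-\frac{v_i}{2K_i}\sin K_it+O(1/n).\tag{3.11}$$

Write $m=p/q$ with $\deg p,\deg q\le n$. Then $T=p\bar q\bar R$ is a trigonometric polynomial of degree at most $2n$. Define
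$$h=\frac{\operatorname{Im}T}{\operatorname{Re}T}.$$
On $J_i$ we have $h=\tan(\arg m-\arg R)$, which is strictly increasing between its poles.

As a quotient of real trigonometric polynomials, $h$ extends meromorphically to $\mathbb C$. It has at most $8n$ zeros and poles modulo $2\pi$. Its numerator and denominator are constant multiples of products of factors $\sin((t-\zeta)/2)$, and
$$\big(\log\sin(t/2)\big)''=-\sum_{l\in\mathbb Z}(t-2\pi l)^{-2}.$$
Thus $h$ satisfies (2.10), also after a real affine change of variable.

*Step 2: an arc with small error needs many zeros and poles.* Consider all arcs
$$I=[t_0-\pi/K_i,\ t_0+\pi/K_i]\subset J_i,\qquad t_0\in(2\pi/K_i)\mathbb Z .$$
They have disjoint interiors, and their total number is $(\lambda S+o(1))n/\log n$. With $\tau=10^{-6}$, call $I$ *good* if
$$\int_I|m-f|^2dt\le\tau^2(A_iv_i)^2/K_i^3.\tag{3.12}$$
On a good arc, put $x=K_i(t-t_0)$, $\beta=v_i/K_i$ and $\alpha=10^{-3}\beta$. Then
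$$\int_{-1}^1|m/f-1|^2dx\le\tau^2\beta^2 .$$
We check the hypotheses of Lemma 2.3 for $H(x)=h(t)/\alpha$. Condition (a) was shown in Step 1.

By Chebyshev's inequality, $|m/f-1|\le10^{-4}\beta$ outside a set of measure $10^{-4}$. Off this set, (3.11) and $1/n=o(\beta)$ give
$$\Big|\arg\frac mR+\frac\beta2\sin x\Big|\le3\cdot10^{-4}\beta$$
for the principal argument. After we also discard $|x|\le0.004$, condition (b) follows.

Similarly, $|m/f-1|\le1/2$ outside a set of measure $4\tau^2\beta^2\le\alpha^2$. Off this set, $|\arg(m/R)|\le\pi/6+o(1)$, so $|h|\le1$. This is condition (c).

Since $\log(1/\alpha)\sim\log n$, Lemma 2.3 shows that, for large $n$, every good arc satisfies
$$\sum_\zeta\min\big(1,K_i^{-2}|\zeta-t_0|^{-2}\big)\ge\frac{c_0}2\log n,\tag{3.13}$$
where $\zeta$ runs over the zeros and poles of $h$.

*Step 3: counting the arcs.* Sum the left side of (3.13) over all arcs. Fix one $\zeta$ together with its $2\pi$-translates. Its contribution from the arcs in a single $J_i$ is at most
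$$\sum_{j\in\mathbb Z}\min\big(1,|K_i\operatorname{Re}\zeta-2\pi j|^{-2}\big)\le3 .$$
The arcs $J_i$ are a fixed positive distance apart. So this contribution is $O(1/K_i)$ for all but at most one $i$, uniformly in $\zeta$. The total contribution of $\zeta$ is thus at most $4$ for large $n$, and the whole sum is at most $32n$.

Hence there are at most $C_0n/\log n$ good arcs, where $C_0=64/c_0$. Choose $\lambda=3C_0/S$. For large $n$, at least $C_0n/\log n$ arcs violate (3.12). By (3.10),
$$2\pi\|m-f\|^2\ge\frac{C_0n}{\log n}\,\tau^2\Big(\frac{\log n}{\lambda n}\Big)^3=\frac{\tau^2S^3}{27C_0^2}\Big(\frac{\log n}n\Big)^2 .$$
Take the infimum over $m$, let $n\to\infty$, and then let $S\to\Lambda(f)^{2/3}$. $\square$

**Remark 3.2.** We do not determine whether the limit in (3.9) exists, or the best constants. The upper bound uses freely chosen parameters in $\mathbb D$, while the lower bound also covers every grid.

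Read literally, the Hilbert transform condition in [10, (5.1)] requires a mono-component to have mean zero. Both theorems hold under that convention for $f\in\mathcal S$ with $f(0)=0$, because (3.5) and Lemma 2.1 preserve the zero at the origin.

**Remark 3.3.** There is no corresponding obstruction for two components. If $f\in\mathcal S$, $b>1$, and $K>2\max\omega_f^-$ is an integer, then
$$f=f\,\frac{1+bz^K}2+f\,\frac{1-bz^K}2.\tag{3.14}$$
Both terms belong to $\mathcal M$, since $1\pm bz^K$ has frequency greater than $K/2$.

## 4. Numerical Example

The signal reconstructed in [10, (4.2)] is
$$s(z)=\frac{0.0247z^4+0.0355z^3}{(1-0.9048z)(1-0.3679z)}.\tag{4.1}$$
It belongs to $\mathcal S$, and its frequency at $z=e^{it}$ is
$$\omega_s(t)=3+\operatorname{Re}\Big(\frac{0.0247z}{0.0355+0.0247z}+\frac{0.9048z}{1-0.9048z}+\frac{0.3679z}{1-0.3679z}\Big).$$
Each real part is smallest at $z=-1$. Hence
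$$\min\omega_s=3-\frac{247}{108}-\frac{9048}{19048}-\frac{3679}{13679}\approx-0.031.\tag{4.2}$$
Thus $\Lambda(s)>0$.

Since $s$ has degree four, five atoms approximate it with arbitrarily small error. By (3.14) with $K=1$, it is exactly a sum of two rational mono-components of degree at most five. Nevertheless, Theorem 3.2 gives $E_n(s)\asymp\log n/n$. As $\varepsilon\to0$, the least number of atoms in a single mono-component within $\varepsilon$ of $s$ therefore has order $\varepsilon^{-1}\log(1/\varepsilon)$.

The same order holds for each atom $d_a$ with $a\ne0$, because $\omega_{d_a}=(P_a-1)/2$ takes negative values.

## 5. Time-Frequency Distribution

In its Dirac form, the TTFD of a mono-component in [10] is $|m(e^{it})|^2\delta(\xi-\omega_m(t))$. We regard it as the measure $\mathcal P_m$ on $\mathbb T\times[0,\infty)$ given by
$$\int\phi\,d\mathcal P_m=\frac1{2\pi}\int_0^{2\pi}\phi(t,\omega_m(t))\,|m(e^{it})|^2dt.\tag{5.1}$$
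Weak convergence means convergence against all bounded continuous $\phi$.

By Remark 3.1, one could try to assign a distribution to any signal by passing to the limit in (5.1). The following theorem describes all possible results.

**Theorem 5.1.** *Let $f\in H^2(\mathbb D)$, and let $\mathcal P$ be a finite positive Borel measure on $\mathbb T\times[0,\infty)$. The following are equivalent.*

(i) *There are $m_j\in\mathcal M$ with $\|m_j-f\|\to0$ and $\mathcal P_{m_j}\to\mathcal P$ weakly.*

(ii) *The time marginal of $\mathcal P$ is $|f(e^{it})|^2dt/2\pi$.*

*In* (i), *each $m_j$ can be taken to be a finite combination of atoms.*

**Proof.** If (i) holds, then $|m_j|^2\to|f|^2$ in $L^1$, which gives (ii).

For the converse, first let $\psi>0$ be continuous on $\mathbb T$, and let $\varepsilon>0$. We construct a rational $m\in\mathcal M$ with
$$\|m-f\|<\varepsilon,\qquad\big|\{t:|\omega_m(t)-\psi(t)|\ge\varepsilon\}\big|<\varepsilon.\tag{5.2}$$
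Choose a polynomial $g_0\in\mathcal S$ within $\varepsilon/3$ of $f$, and set $g=g_0U_\alpha(z^N)$. By Lemma 2.2, we can choose first $\alpha$ and then $N$ so that $\|g-g_0\|<\varepsilon/3$ and $\omega_g>\psi$. Next take a trigonometric polynomial $\chi>0$ so close to $\omega_g-\psi$ that
$$\omega_g-\chi>0,\qquad|\omega_g-\chi-\psi|<\varepsilon/3 .$$

The Fejér kernels $F_L\ge0$ tend to zero in measure. Fix $L$ such that $F_L\max\chi<\varepsilon/3$ outside a set of measure less than $\varepsilon$. The polynomial
$$V(w)=2\sum_{j=1}^L\Big(1-\frac j{L+1}\Big)\frac{w^j}j$$
satisfies $\operatorname{Re}(wV')=F_L-1$ on $\mathbb T$. Use (2.5) with $\Phi(z)=z$, and let $m=gY_K$. By (2.6),
$$\omega_m(t)=\omega_g(t)-\chi(t)+\chi(t)F_L(Kt)+O(1/K).$$
For large $K$ this is positive, and (5.2) holds.

Let $\varepsilon\to0$ and apply Lemma 2.1. This gives (i), with finite combinations of atoms, for the image of $|f|^2dt/2\pi$ under $t\mapsto(t,\psi(t))$.

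It remains to recall why these graph measures are weakly dense among the measures satisfying (ii). Partition $\mathbb T$ into short arcs $I$. Partition $[0,\infty)$ into finitely many short intervals and one tail of small $\mathcal P$-mass, and denote these sets by $B$. The measure $|f|^2dt/2\pi$ has no point masses, so each $I$ splits into subarcs of masses $\mathcal P(I\times B)$. On the subarc belonging to $B$, let $\psi$ equal a positive point of $B$.

The resulting graph measure gives each $I\times B$ the same mass as $\mathcal P$. We can make $\psi$ continuous and positive by changing it on a set of arbitrarily small measure. Refining the partitions proves the density. The weak topology on finite positive measures is metrizable, so a diagonal sequence gives (i). $\square$

For example, there are mono-components converging to the pure tone $z^{10}$ whose distributions converge to the line $\xi=30$. Others converge to the same tone while their distributions converge to any prescribed positive continuous frequency curve. The theorem concerns the distribution (5.1) of a single mono-component, and makes no claim about the expansion returned by a particular algorithm. It shows that analyticity, positive frequency and a small reconstruction error do not, by themselves, constrain the frequency content of a TTFD.

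## References

1. A. V. Bondarenko and M. S. Viazovska, Bernstein type inequality in monotone rational approximation, *East J. Approx.* **11** (2005) 103–108.
2. R. R. Coifman, S. Steinerberger and H.-T. Wu, Carrier frequencies, holomorphy, and unwinding, *SIAM J. Math. Anal.* **49** (2017) 4838–4864.
3. R. A. DeVore and G. G. Lorentz, *Constructive Approximation* (Springer-Verlag, 1993).
4. L. H. Loomis, A note on the Hilbert transform, *Bull. Amer. Math. Soc.* **52** (1946) 1082–1086.
5. D. J. Newman, Rational approximation to $|x|$, *Michigan Math. J.* **11** (1964) 11–14.
6. P. F. Panter and W. Dite, Quantization distortion in pulse-count modulation with nonuniform spacing of levels, *Proc. IRE* **39** (1951) 44–48.
7. T. Qian, Mono-components for decomposition of signals, *Math. Methods Appl. Sci.* **29** (2006) 1187–1198.
8. T. Qian, A novel Fourier theory on non-linear phases and applications, arXiv:1805.06101 (2018).
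9. T. Qian, I. T. Ho, I. T. Leong and Y.-B. Wang, Adaptive decomposition of functions into pieces of non-negative instantaneous frequencies, *Int. J. Wavelets Multiresolut. Inf. Process.* **8** (2010) 813–833.
10. T. Qian, S. Li and W. Mai, Sparse reconstruction of Hardy signal and applications to time-frequency distribution, *Int. J. Wavelets Multiresolut. Inf. Process.* **11**(3) (2013) 1350031.
11. T. Qian and Y.-B. Wang, Adaptive Fourier series — a variation of greedy algorithm, *Adv. Comput. Math.* **34** (2011) 279–293.
12. P. Tavallali and T. Y. Hou, On the non-uniqueness of the instantaneous frequency, arXiv:1607.02548 (2016).
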